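# A short proof of the bounded level set theorems for variational inequalities on a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani and Martínez proved that, for a continuous operator, the low level sets of four reformulations of the variational inequality problem on a simplex are bounded. Two of the reformulations are smooth and two use the Fischer–Burmeister function, with and without penalization. We derive all four results from one estimate, obtained by translating the complementary variables into the nonnegative orthant and taking a weighted average. The proof uses no sequences or limits and determines exactly which level sets are bounded. For the unpenalized Fischer–Burmeister function, this enlarges the original range of levels. We also prove, by one computation for the four reformulations, that stationary points are solutions when the operator is monotone and continuously differentiable.

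**Key words.** variational inequalities, simplex, level sets, Fischer–Burmeister function, reformulation

**AMS subject classifications.** 90C33, 90C30

## 1. Introduction

This note concerns the problem $VIP(G,\mathcal S)$ of finding $x\in\mathcal S$ such that

$$\langle G(x),z-x\rangle\ge0\quad\forall\,z\in\mathcal S,$$

where $G:\mathbb R^m\to\mathbb R^m$, $\mathcal S=\{x\in\mathbb R^m\mid x\ge0,\ \langle\mathbf 1,x\rangle=1\}$, and $\mathbf 1=(1,\dots,1)$. Its Karush–Kuhn–Tucker system is

$$G(x)+\lambda\mathbf 1-v=0,\qquad \langle\mathbf 1,x\rangle=1,\qquad x\ge0,\quad v\ge0,\quad\langle x,v\rangle=0. \tag{1.1}$$

If (1.1) holds, then $\langle G(x),z-x\rangle=\langle v,z\rangle\ge0$ for all $z\in\mathcal S$, so $x$ is a solution. Andreani and Martínez [2] minimize weighted sums of squared residuals of (1.1). Their main result is that the low level sets of these functions are bounded whenever $G$ is continuous. A descent method started in such a set cannot diverge.

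The exact system already shows why the multipliers should be bounded. Averaging the equations $\lambda=v_i-G_i(x)$ with weights $x_i$ gives

$$\lambda=-\langle x,G(x)\rangle .$$

Nearly the same computation works on a level set, provided that the weights are nonnegative and their sum stays away from zero. The obstacle is that, in the Fischer–Burmeister reformulations, $x$ and $v$ may have negative entries. We remove it by subtracting the same small vector from both.

In [2], Theorems 3.1, 4.1, and 4.2 are proved separately, by contradiction and extraction of subsequences, and Theorem 3.3 is asserted by analogy. The Fischer–Burmeister cases also rely on the behavior of that function at infinity. We know of no later, simpler proof. Related level set results appear in [1], for boxes, and in [9], for general Karush–Kuhn–Tucker systems.

Our ingredients have precedents. Averaging is the classical way to bound multipliers under a Slater condition. The identity in (4.1) below is an old fact about right triangles, and an analogous translation, for the Chen–Harker–Kanzow–Smale function, is used in noninterior continuation methods [6]. The contribution here is the observation that a translation reduces the Fischer–Burmeister cases to the smooth one, with no loss in the range of levels.

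Section 2 contains the basic estimate. It is applied to the smooth reformulations in section 3 and to the Fischer–Burmeister reformulations in section 4. Section 5 treats stationary points, and section 6 contains closing comments. No result from the references is used in the proofs.

## 2. Reduction to a weighted average

Let $\rho_0,\rho_1>0$, and let $\|\cdot\|$ be the Euclidean norm. Each reformulation in [2] consists of minimizing

$$\Phi(x,v,\lambda)=\rho_0\|G(x)+\lambda\mathbf 1-v\|^2+\rho_1(\langle\mathbf 1,x\rangle-1)^2+C(x,v)$$

subject to $x,v\in D$ and $\lambda\in\mathbb R$. Here $D$ is $\mathbb R^m_+$ or $\mathbb R^m$, and $C\ge0$ is a complementarity term, specified in sections 3 and 4. For $\theta>0$, define

$$L(\theta)=\{(x,v,\lambda)\in D\times D\times\mathbb R\mid\Phi(x,v,\lambda)\le\theta\}.$$

Every point of $L(\theta)$ satisfies

$$\|G(x)+\lambda\mathbf 1-v\|\le\sqrt{\theta/\rho_0},\qquad|\langle\mathbf 1,x\rangle-1|\le\sqrt{\theta/\rho_1},\qquad C(x,v)\le\theta. \tag{2.1}$$

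**Lemma 2.1.** *Let $G$ be continuous on $D$. Suppose that there are constants $\delta>0$ and $K\ge0$ with the following property. For each $(x,v,\lambda)\in L(\theta)$ there is $w\in\mathbb R^m$, with $\|w\|\le\sqrt\theta$, such that $y=x-w$ and $u=v-w$ satisfy*

$$y\ge0,\qquad u\ge0,\qquad\langle\mathbf 1,y\rangle\ge\delta,\qquad\langle y,u\rangle\le K.$$

*Then $L(\theta)$ is bounded.*

*Proof.* We have $x\ge w\ge-\sqrt\theta\,\mathbf 1$ and $\langle\mathbf 1,x\rangle\le1+\sqrt{\theta/\rho_1}$. So $x$ lies in a fixed compact subset of $D$, on which $\|G\|\le\Gamma$, say. By (2.1),

$$|\lambda-u_i|\le R:=\Gamma+\sqrt{\theta/\rho_0}+\sqrt\theta,\qquad i=1,\dots,m.$$

Averaging with weights $y_i/\langle\mathbf 1,y\rangle$, we obtain

$$\left|\lambda-\frac{\langle y,u\rangle}{\langle\mathbf 1,y\rangle}\right|\le R.$$

The quotient lies in $[0,K/\delta]$. Thus $|\lambda|\le R+K/\delta$ and $|v_i|\le|\lambda|+R+\sqrt\theta$ for all $i$. ∎

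It remains to choose $w$ for each reformulation.

## 3. The smooth reformulations

In this section $D=\mathbb R^m_+$, and $C$ is one of the functions

$$C_1(x,v)=\langle x,v\rangle^2,\qquad C_2(x,v)=\sum_{i=1}^m(x_iv_i)^2$$

(see [5] and [8], respectively). The next result contains Theorems 3.1 and 3.3 of [2].

**Theorem 3.1.** *Let $G$ be continuous on $\mathbb R^m_+$ and let $C=C_1$ or $C=C_2$. Then $L(\theta)$ is bounded if and only if $\theta<\rho_1$.*

*Proof.* Let $\theta<\rho_1$. On $L(\theta)$ we have $\langle x,v\rangle\le\sqrt{m\theta}$, directly for $C_1$ and by the Cauchy–Schwarz inequality for $C_2$. By (2.1), Lemma 2.1 applies with $w=0$, $\delta=1-\sqrt{\theta/\rho_1}$, and $K=\sqrt{m\theta}$.

Conversely, for all large $\lambda$, the point $(0,\,G(0)+\lambda\mathbf 1,\,\lambda)$ is feasible and gives $\Phi=\rho_1$. ∎

## 4. The Fischer–Burmeister reformulations

The Fischer–Burmeister function [4] and its penalized version [3] are

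$$\varphi(a,b)=a+b-\sqrt{a^2+b^2},\qquad\psi_\mu(a,b)=\varphi(a,b)+\mu a_+b_+,$$

where $\mu\ge0$ and $a_+=\max\{a,0\}$. In this section $D=\mathbb R^m$ and $C$ is

$$C_3(x,v)=\sum_{i=1}^m\psi_\mu(x_i,v_i)^2.$$

Write $h=\sqrt{a^2+b^2}$ and $c=\varphi(a,b)$. Then $a-c=h-b$, $b-c=h-a$, and $2(h-a)(h-b)=(a+b-h)^2$. Hence

$$a-c\ge0,\qquad b-c\ge0,\qquad(a-c)(b-c)=c^2/2. \tag{4.1}$$

Moreover, since $(a+b)^2=h^2+2ab$,

$$\varphi(a,b)\ge0\quad\text{for }a,b\ge0,\text{ with equality exactly when }ab=0. \tag{4.2}$$

By (4.1), subtracting the residual $c$ from both arguments produces a nonnegative, almost complementary pair, which is what Lemma 2.1 requires.

**Theorem 4.1.** *Let $G$ be continuous on $\mathbb R^m$ and let $C=C_3$ with $\mu=0$. Then $L(\theta)$ is bounded if and only if*

$$\theta<\theta_*:=\frac{1}{m+1/\rho_1}.$$

*Proof.* Let $\theta<\theta_*$ and $(x,v,\lambda)\in L(\theta)$. Take $w_i=\varphi(x_i,v_i)$, so that $\|w\|^2=C(x,v)\le\theta$. By (4.1), $y=x-w$ and $u=v-w$ are nonnegative and $\langle y,u\rangle\le\theta/2$. By the Cauchy–Schwarz inequality,

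$$(1-\langle\mathbf 1,y\rangle)^2=\Big(1-\langle\mathbf 1,x\rangle+\sum_{i=1}^m w_i\Big)^2\le\Big(\frac1{\rho_1}+m\Big)\Big(\rho_1(1-\langle\mathbf 1,x\rangle)^2+\|w\|^2\Big)\le\frac\theta{\theta_*}.$$

So Lemma 2.1 applies with $\delta=1-\sqrt{\theta/\theta_*}$ and $K=\theta/2$.

Conversely, take $x=\theta_*\mathbf 1$ and $v=G(x)+\lambda\mathbf 1$. For all large $\lambda$ we have $v\ge0$, so $0\le\varphi(x_i,v_i)\le\theta_*$ by (4.1) and (4.2). Since $1-m\theta_*=\theta_*/\rho_1$, it follows that $\Phi\le\theta_*^2/\rho_1+m\theta_*^2=\theta_*$. ∎

*Remark.* Theorem 4.1 of [2] assumes that $0<\theta<1/m$ and $\rho_1(\sqrt{\theta m}-1)^2>\theta$, that is, $\sqrt{m\theta}+\sqrt{\theta/\rho_1}<1$. Squaring gives $\theta<\theta_*$, so that theorem is contained in the one above. For $\rho_1=1/m$, the range of levels grows from $\theta<1/(4m)$ to $\theta<1/(2m)$.

When $\mu>0$, the penalty controls the products $x_iv_i$, and only pairs with a negative entry need to be translated. The following result contains Theorem 4.2 of [2].

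**Theorem 4.2.** *Let $G$ be continuous on $\mathbb R^m$ and let $C=C_3$ with $\mu>0$. Then $L(\theta)$ is bounded if and only if $\theta<\rho_1$.*

*Proof.* Let $\theta<\rho_1$ and $(x,v,\lambda)\in L(\theta)$. Take $w_i=\min\{x_i,v_i,0\}$, so that $y=x-w$ and $u=v-w$ are nonnegative. Put $t_i=\psi_\mu(x_i,v_i)$.

If $w_i<0$, then $y_iu_i=0$ and $t_i=\varphi(x_i,v_i)\le w_i$ by (4.1). If $w_i=0$, then $t_i\ge\mu y_iu_i$ by (4.2). In both cases, $|w_i|\le|t_i|$ and $\mu y_iu_i\le|t_i|$. Since $\|t\|^2\le\theta$, we get $\|w\|\le\sqrt\theta$ and $\langle y,u\rangle\le\sqrt{m\theta}/\mu$. As $y\ge x$, (2.1) shows that Lemma 2.1 applies with $\delta=1-\sqrt{\theta/\rho_1}$ and $K=\sqrt{m\theta}/\mu$.

Conversely, $\Phi(0,\,G(0)+\lambda\mathbf 1,\,\lambda)=\rho_1$ for all large $\lambda$. ∎

## 5. Stationary points

The level set theorems are complete at this point. To conclude that algorithms find solutions, [2] adds three sufficiency results (Theorems 3.2, 3.4, and 4.3 there), justified by reference to, or by analogy with, other work. We prove them together. The method, which is to multiply the stationarity equations by the residual, is the standard one for such results; see [5, 7].

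Put $p=\frac12\nabla_xC$ and $q=\frac12\nabla_vC$. In all four reformulations, for $x,v\in D$,

$$\begin{aligned}C(x,v)=0&\ \Longrightarrow\ x\ge0,\ v\ge0,\ \langle x,v\rangle=0,\ p=q=0,\\ C(x,v)>0&\ \Longrightarrow\ \langle p,q\rangle>0.\end{aligned}\tag{5.1}$$

For $C_1$ and $C_2$ this is clear from

$$p_i=\gamma_iv_i,\qquad q_i=\gamma_ix_i, \tag{5.2}$$

where $\gamma_i=\langle x,v\rangle$ for $C_1$ and $\gamma_i=x_iv_i$ for $C_2$.

For $C_3$, (4.1) and (4.2) show that $\psi_\mu$ vanishes exactly on $Z=\{(a,b)\mid a,b\ge0,\ ab=0\}$. Since $\psi_\mu$ is locally Lipschitz, $\psi_\mu^2$ has zero gradient on $Z$. Outside $Z$, the function $\psi_\mu$ is smooth and $a,b<h$, so $\partial_a\psi_\mu\ge1-a/h>0$ and $\partial_b\psi_\mu\ge1-b/h>0$. Therefore $p_iq_i=0$ if $(x_i,v_i)\in Z$, and $p_iq_i=\psi_\mu^2\,\partial_a\psi_\mu\,\partial_b\psi_\mu>0$ otherwise. This proves (5.1).

**Theorem 5.1.** *Let $G$ be monotone and continuously differentiable. In each reformulation of sections 3 and 4, every stationary (KKT) point $(x,v,\lambda)$ satisfies (1.1). In particular, $x$ solves $VIP(G,\mathcal S)$.*

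*Proof.* Put $r=\rho_0(G(x)+\lambda\mathbf 1-v)$, $s=\rho_1(\langle\mathbf 1,x\rangle-1)$, and

$$\alpha=\tfrac12\nabla_x\Phi=G'(x)^Tr+s\mathbf 1+p,\qquad\beta=\tfrac12\nabla_v\Phi=q-r.$$

Stationarity gives $\langle\mathbf 1,r\rangle=0$, $\alpha\ge0$, $\beta\ge0$, and $\alpha_ix_i=\beta_iv_i=0$ for all $i$. When $D=\mathbb R^m$, it gives $\alpha=\beta=0$. Using (5.2) when $D=\mathbb R^m_+$, we have $\langle q,\alpha\rangle=\langle p,\beta\rangle=0$ in every case. By monotonicity, $G'(x)$ is positive semidefinite, so

$$0\le\langle r,G'(x)^Tr\rangle=\langle q-\beta,\alpha-p\rangle=-\langle p,q\rangle-\langle\alpha,\beta\rangle\le-\langle p,q\rangle.$$

By (5.1), $C(x,v)=0$ and $p=q=0$. Then $r=-\beta\le0$ and $\langle\mathbf 1,r\rangle=0$ force $r=0$, whence $\alpha=s\mathbf 1$. Thus $s\ge0$, which means that $\langle\mathbf 1,x\rangle\ge1$, and $0=\langle\alpha,x\rangle=s\langle\mathbf 1,x\rangle$ yields $s=0$. Together with the first line of (5.1), this is (1.1). ∎

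## 6. Final remarks

The algorithmic conclusion of [2] follows at once. For $x^0\in\mathcal S$ we have $\Phi(x^0,0,0)=\rho_0\|G(x^0)\|^2$. The thresholds $\rho_1$ and $\theta_*$ do not depend on $\rho_0$, so this value is below the relevant threshold when $\rho_0$ is small. If $G$ is continuous, any feasible sequence along which $\Phi$ does not exceed this value is then bounded. If $G$ is also monotone and continuously differentiable, each stationary limit point of the sequence gives a solution of $VIP(G,\mathcal S)$. The passage from unbounded boxes to the simplex, in section 2 of [2], is independent of these arguments and has not been revisited here.

The proof also gives slightly more than was stated. Lemma 2.1 provides explicit bounds for the multipliers, and continuity enters only through the constant $\Gamma$. Theorems 3.1, 4.1, and 4.2 therefore hold for every operator that is bounded on bounded subsets of $D$.
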